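\documentclass{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\MLE}{T_{\mathrm{MLE}}}

\begin{document}
\title{A Short Proof of the Minimax Bounds for Structured Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structured normal means problem, one vector from a known finite family is observed in Gaussian noise and has to be identified.
Krishnamurthy bounded the minimax error probability of every such problem, from above and below, in terms of a sum of exponentiated squared distances.
We prove both bounds from one identity: a geometric mean of two Gaussian densities is a multiple of a third.
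The lower bound then takes a single application of H\"older's inequality, and uses no prior, entropy or divergence.
The argument recovers the original constants, improves the threshold in the lower bound at every error level, and avoids a faulty step in the original proof.
It also covers the experimental design setting.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Locating a sparse support, a bicluster or a subgraph in noisy data amounts to choosing among finitely many candidate means.
Lower bounds for these tasks are usually proved one structure at a time, by finding a hard subfamily of candidates.
Krishnamurthy~\cite{K} showed that this search can be skipped, because one explicit function of the pairwise distances bounds the risk on both sides for every family.
This paper gives an elementary proof of that theorem.

We use the framework of~\cite{K}.
A \textbf{structured normal means problem} is given by vectors $\Vcal=\{v_j\}_{j=1}^M$ in $\RR^d$, which need not be distinct.
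In the \textbf{isotropic setting} we observe $y\sim\PP_j=\Ncal(v_j,I_d)$ for an unknown $j$.
An estimator is a measurable map $T:\RR^d\to[M]$. Its maximum risk and the \textbf{minimax risk} are
\[
\Rcal(T,\Vcal)=\max_{j\in[M]}\PP_j[T(y)\ne j],
\qquad
\Rcal(\Vcal)=\inf_T\Rcal(T,\Vcal).
\]
In the \textbf{experimental design setting} we first choose precisions $B\in\RR_+^d$.
Under hypothesis $j$ the coordinates are independent, with $y(i)\sim\Ncal(v_j(i),1/B(i))$ if $B(i)>0$ and $y(i)=0$ otherwise.
We write $\Rcal_B(T,\Vcal)$ for the maximum risk in this model, and $\Rcal(\Vcal,\tau)$ for its infimum over all $T$ and all $B$ with $\|B\|_1\le\tau$.

Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of~\cite{K} (Theorem~\ref{thm:main}) by completing a square and applying H\"older's inequality. Appendix~\ref{app:main} contains the entire proof.
\item The same lines give a stronger lower bound (Theorem~\ref{thm:strong}), whose range of validity cannot be extended beyond its endpoint (Proposition~\ref{prop:range}).
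\item We obtain the experimental design version (Theorem~\ref{thm:design}) by rescaling.
\end{enumerate}

Throughout, $[M]=\{1,\dots,M\}$, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_B^2=\sum_iB(i)v(i)^2$.
The density of $\Ncal(a,I_d)$ is $\phi_a(y)=(2\pi)^{-d/2}e^{-\|y-a\|^2/2}$.

\section{Related Work}
\label{sec:related}
The only earlier proof of the lower bound that we know of is the original one~\cite{K}.
It derives a Fano inequality for non-uniform priors from the chain rule for entropy, builds a Gibbs prior around one hypothesis, computes the entropy of that prior, and compares divergences to the mixture with divergences to the central hypothesis.
None of these steps appears here.
The Fano inequality in question is also false as stated, although the argument can be repaired.
Appendix~\ref{app:fano} gives a counterexample and a repair based on the treatment of Fano's method by Gerchinovitz, M\'enard and Stoltz~\cite{GMS}.

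Our ingredients are classical.
The upper bound is the Bhattacharyya bound~\cite{Kailath} summed over alternatives, and~\cite{K} already notes that this half of the theorem was known.
The two-point inequality~\eqref{eq:pair} behind our lower bound is Wang's Harnack inequality~\cite{Wang} for an indicator function and the Euclidean heat kernel.
It is also the Gaussian case of the probability preservation property of R\'enyi divergence~\cite[Proposition~10]{Mironov}, whose standard proof is by H\"older's inequality; see~\cite{AC} for the connection between the two.
We prove it directly, in one line.

Replacing Fano's inequality by a bound of H\"older or R\'enyi type is an established idea in channel coding~\cite{Arimoto,PV}.
Venkataramanan and Johnson~\cite{VJ} developed it for minimax problems, and Baraud~\cite{Baraud} shortened their proof and improved their constant.
These two papers are the closest to ours in method.
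They bound the error averaged over hypotheses, and with reference distribution $\PP_j$ their bounds involve $\sum_k\exp(c\|v_j-v_k\|^2)$ with $c>0$.
The farthest vectors dominate this sum, so a subfamily must still be chosen.
We instead use the worst-case guarantee for each hypothesis separately, and solve for the $\PP_j$-probability of its acceptance region \emph{before} summing.
This makes the exponents negative and produces exactly the function studied in~\cite{K}.
Charging all the other acceptance regions to the error of one reference hypothesis is a device also found in Birg\'e~\cite{Birge} and Tsybakov~\cite[Chapter~2]{Tsybakov}.
What we add is the observation that these ideas, in this order, prove the whole theorem.

\section{Main Results}
\label{sec:results}
We treat the isotropic setting first and experimental design second. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Bounds on the Isotropic Minimax Risk}
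The maximum likelihood estimator $\MLE(y)$ returns an index $j$ maximizing $\phi_{v_j}(y)$, with ties broken by any measurable rule.
The bounds are stated in terms of the following quantity.

\begin{definition}[\cite{K}]
For $\alpha>0$, the \textbf{Exponentiated Distance Function} (EDF) of $\Vcal$ is
\[
W(\Vcal,\alpha)=\max_{j\in[M]}\sum_{k\ne j}\exp\left(-\frac{\|v_j-v_k\|^2}{\alpha}\right).
\]
\end{definition}

\begin{theorem}[Krishnamurthy~\cite{K}]
\label{thm:main}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $W(\Vcal,8)\le\delta$, then $\Rcal(\Vcal)\le\Rcal(\MLE,\Vcal)\le\delta$.
\item[(b)] If $W(\Vcal,2(1-\delta))\ge2^{1/(1-\delta)}-1$, then $\Rcal(\Vcal)\ge\delta$.
\end{enumerate}
\end{theorem}

Our proof establishes the following stronger form along the way.

\begin{theorem}
\label{thm:strong}
We have $\Rcal(\MLE,\Vcal)\le W(\Vcal,8)$. For every $0<\delta<1$ and every estimator with maximum risk $r$,
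\begin{equation}
\label{eq:strong}
(1-r)^{1/\delta}\,W(\Vcal,2(1-\delta))\le r.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:strong} improves on Theorem~\ref{thm:main}(b) in two ways.
\begin{enumerate}
\item The threshold $2^{1/(1-\delta)}-1$ drops to $\delta(1-\delta)^{-1/\delta}$, which is at most $e\delta/(1-\delta)$.
At $\delta=1/2$ this replaces $3$ by $2$, and at $\delta=0.9$ it replaces $1023$ by a number below $12$.
For small $\delta$ the new threshold has order $\delta$, like the one in part (a).
\item The scale of the EDF is no longer tied to the error level. For $M\ge2$ and any $0<\alpha<2$, taking $\delta=1-\alpha/2$ and bounding the right side of~\eqref{eq:strong} by $1$ gives
\begin{equation}
\label{eq:converse}
\Rcal(\Vcal)\ge1-W(\Vcal,\alpha)^{-(1-\alpha/2)}.
\end{equation}
So the risk tends to one whenever the EDF diverges at a single fixed $\alpha<2$.
\end{enumerate}

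The idea of the proof is to compare each term of the EDF with the probability of mistaking $j$ for $k$.
For the upper bound we interpolate: the geometric mean of $\phi_{v_j}$ and $\phi_{v_k}$ is a multiple of the density centered at their midpoint.
For the lower bound we extrapolate: $\phi_{v_k}$ is a multiple of a geometric mean of $\phi_{v_j}$ and a density centered beyond $v_k$.
Hence a region that is likely under $\PP_k$ cannot be too unlikely under $\PP_j$.
The acceptance regions are disjoint, so these probabilities add up to the error under $\PP_j$.

\subsection{The Experimental Design Setting}
Let $W(\Vcal,\alpha,B)$ be the EDF with $\|\cdot\|_B$ in place of $\|\cdot\|$.
The maximum likelihood estimator now minimizes $\|v_j-y\|_B$.

\begin{theorem}
\label{thm:design}
For every $B\in\RR^d_+$, Theorems~\ref{thm:main} and~\ref{thm:strong} hold with $W(\Vcal,\alpha,B)$, $\Rcal_B(T,\Vcal)$ and $\inf_T\Rcal_B(T,\Vcal)$ in place of $W(\Vcal,\alpha)$, $\Rcal(T,\Vcal)$ and $\Rcal(\Vcal)$.
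\end{theorem}

Since $\Rcal(\Vcal,\tau)\le\Rcal_B(\MLE,\Vcal)$ whenever $\|B\|_1\le\tau$, this contains the experimental design bounds of~\cite[Section~3.3]{K}.

\section{Examples}
\label{sec:examples}
The first example illustrates the gain from~\eqref{eq:converse}, and the second shows its limit. Neither is needed for the theorems above.

\subsection{$k$-sets}
Here $\Vcal$ consists of the vectors $\mu\mathbf 1_S$ with $S\subset[d]$ and $|S|=k$.

\begin{corollary}
\label{cor:ksets}
Let $k(d-k)\to\infty$ and $\mu^2=c\log(k(d-k))$ for a fixed $c>0$. Then $\Rcal(\Vcal)\to1$ if $c<1$, and $\Rcal(\Vcal)\to0$ if $c>4$.
\end{corollary}

This is the known rate~\cite{K}.
For fixed $c<1$, however, the hypothesis of Theorem~\ref{thm:main}(b) eventually fails for this family at each $\delta>1-c$, whereas~\eqref{eq:converse} shows that the risk tends to one.

\subsection{One Spike or None}
Here $\Vcal=\{0,\mu e_1,\dots,\mu e_d\}$, where $e_1,\dots,e_d$ is the standard basis.

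\begin{proposition}
\label{prop:range}
Fix $2<\beta<\alpha$ and let $\mu^2=\beta\log d$. As $d\to\infty$, we have $W(\Vcal,\alpha)\to\infty$ and $\Rcal(\Vcal)\to0$.
\end{proposition}

Thus a large EDF at a scale $\alpha>2$ implies no lower bound on the risk.

\section{Discussion}
Both minimax bounds hold term by term: each summand of the EDF bounds one confusion probability, from above at scale $8$ and, up to a factor depending on the risk, from below at any scale under $2$.
This explains why no subfamily or prior has to be chosen.
The lower bound does use the guarantee under every hypothesis, so it says nothing about average error.
We also do not close the gap between the scales $2$ and $8$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:strong}}
\label{app:main}
Let $a,b\in\RR^d$, $0<\theta<1$ and $m=\theta a+(1-\theta)b$. Expanding the squares shows that
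$\theta\|y-a\|^2+(1-\theta)\|y-b\|^2=\|y-m\|^2+\theta(1-\theta)\|a-b\|^2$, that is,
\begin{equation}
\label{eq:identity}
\phi_a^{\theta}\,\phi_b^{1-\theta}=e^{-\theta(1-\theta)\|a-b\|^2/2}\,\phi_m.
\end{equation}
For an estimator $T$, write $A_k=\{y:T(y)=k\}$, so that $\PP_j[T(y)\ne j]=\sum_{k\ne j}\PP_j[A_k]$.

\medskip\noindent\textbf{Upper bound:}
For $T=\MLE$ we have $\phi_{v_j}\le\phi_{v_k}$ on $A_k$. By~\eqref{eq:identity} with $\theta=1/2$,
\[
\PP_j[A_k]\le\int_{\RR^d}\phi_{v_j}^{1/2}\phi_{v_k}^{1/2}=e^{-\|v_j-v_k\|^2/8}.
\]
Summing over $k\ne j$ and maximizing over $j$ gives $\Rcal(\MLE,\Vcal)\le W(\Vcal,8)$, and hence Theorem~\ref{thm:main}(a).

\medskip\noindent\textbf{Lower bound:}
Let $T$ have maximum risk $r$. Given $j$ and $k$, put
\[
u=v_j+\frac{v_k-v_j}{1-\delta},
\qquad
w_{jk}=\exp\left(-\frac{\|v_j-v_k\|^2}{2(1-\delta)}\right).
\]
Then $v_k=\delta v_j+(1-\delta)u$, so~\eqref{eq:identity} with $\theta=\delta$ reads $\phi_{v_j}^\delta\phi_u^{1-\delta}=w_{jk}^\delta\,\phi_{v_k}$.
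Integrate this over $A_k$. By H\"older's inequality and $\int_{A_k}\phi_u\le1$,
\begin{equation}
\label{eq:pair}
w_{jk}^\delta\,(1-r)\le w_{jk}^\delta\,\PP_k[A_k]=\int_{A_k}\phi_{v_j}^\delta\phi_u^{1-\delta}\le\PP_j[A_k]^\delta.
\end{equation}
Raising to the power $1/\delta$ and summing over $k\ne j$ gives
\[
(1-r)^{1/\delta}\sum_{k\ne j}w_{jk}\le\sum_{k\ne j}\PP_j[A_k]\le r.
\]
Maximizing over $j$ proves~\eqref{eq:strong}, and so Theorem~\ref{thm:strong}.

\medskip\noindent\textbf{The original constant:}
Put $x=\delta/(1-\delta)$. If some estimator has $r<\delta$, then~\eqref{eq:strong} gives
\[
W(\Vcal,2(1-\delta))<\delta(1-\delta)^{-1/\delta}=x(1+x)^{1/x}\le ex<2^{1+x}-1=2^{1/(1-\delta)}-1.
\]
The last inequality holds because the convex function $2^{1+x}-1$ lies above its tangent $3+(x-1)\log16$ at $x=1$, and $e<\log16<3$.
This is the contrapositive of Theorem~\ref{thm:main}(b).\qed

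\subsection{Proof of Theorem~\ref{thm:design}}
Delete the coordinates with $B(i)=0$, which vanish under every hypothesis, and multiply each remaining coordinate by $\sqrt{B(i)}$.
This is a bijection on the possible observations.
It turns the model into an isotropic problem whose means are at distances $\|v_j-v_k\|_B$, and it preserves risks and maximum likelihood estimators.
Now apply Theorems~\ref{thm:main} and~\ref{thm:strong}.
(If $B=0$, the sample space is a single point, every density equals $1$, and Appendix~\ref{app:main} applies unchanged.)\qed

\subsection{Calculations for the examples}
\textbf{$k$-sets:}
Put $n=k(d-k)$ and $z=ne^{-2\mu^2/\alpha}=n^{1-2c/\alpha}$.
For $s\ge1$, each vector has $\binom ks\binom{d-k}s\le n^s/s!$ others at squared distance $2s\mu^2$, with equality when $s=1$. Therefore
\[
z\le W(\Vcal,\alpha)\le e^z-1.
\]
So the EDF diverges if $\alpha>2c$ and tends to zero if $\alpha<2c$.
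If $c<1$, apply~\eqref{eq:converse} with any $\alpha\in(2c,2)$.
If $c>4$, then $\Rcal(\Vcal)\le W(\Vcal,8)\to0$.
The comment after Corollary~\ref{cor:ksets} follows because $\delta>1-c$ means $2(1-\delta)<2c$.\qed

\medskip\noindent\textbf{One spike or none:}
The sum centered at the zero vector gives $W(\Vcal,\alpha)\ge d^{1-\beta/\alpha}\to\infty$.
Choose $2<\gamma<\beta$ and put $t=\sqrt{\gamma\log d}$.
Select $\mu e_i$ for the first $i$ with $y(i)>t$, and select $0$ if there is no such $i$.
An error requires a coordinate of mean zero to exceed $t$, or a coordinate of mean $\mu$ to be at most $t$.
By the Gaussian tail bound, the maximum risk is at most
\[
de^{-t^2/2}+e^{-(\mu-t)^2/2}=d^{1-\gamma/2}+d^{-(\sqrt\beta-\sqrt\gamma)^2/2},
\]
which tends to zero.\qed

\subsection{A remark on the original proof}
\label{app:fano}
Nothing above depends on this subsection.
The non-uniform Fano lemma in~\cite[Appendix~A.1]{K} asserts that, for any prior $\pi$ with mixture $P_\pi$, the $\pi$-average error of every estimator is at least
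\[
1-\frac{\sum_\theta\pi(\theta)\,\mathrm{KL}(P_\theta\|P_\pi)+\log2}{H(\pi)}.
\]
Take $17$ identical distributions, with prior mass $1/2$ on the first and $1/32$ on each of the others.
The divergences vanish and $H(\pi)=3\log2$, so the asserted bound is $2/3$.
Yet always guessing the first hypothesis has average error $1/2$.
The step that fails bounds the entropy of $\theta$, given the data and the occurrence of an error, by $H(\pi)$. In this example that entropy is $4\log2$.

The information-theoretic route can be repaired by working with worst-case error.
Data processing and a lower bound on the binary divergence~\cite[Lemma~1 and (10)]{GMS} give
$P[A]\log(1/Q[A])\le\mathrm{KL}(P\|Q)+\log2$ whenever $0<Q[A]<1$.
If $M\ge2$ and $r<\delta$, then taking $P=\PP_k$, $Q=\PP_j$ and $A=A_k$ yields $\PP_j[A_k]>2^{-1/(1-\delta)}w_{jk}$.
Summing over all $k$, including $k=j$, recovers the threshold $2^{1/(1-\delta)}-1$.
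The proof in Appendix~\ref{app:main} needs neither of these two facts about divergences, and it gives a smaller threshold.

\end{document}
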